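# The Minimax Regret of Poisson Empirical Bayes at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $n$ Poisson means in competition with an oracle that knows their distribution. Polyanskiy and Wu (2021) found the minimax regret for means in a fixed interval $[0,h]$, and asked for a constant-factor characterization that is uniform in $h\in(0,\infty)$. We give this characterization, for both random and deterministic means. It has four regimes, with transitions at $h=1/n$, $h=\log n$ and $h=n^2$. We first prove the lower bound, and then construct one estimator that attains it for every $h\ge 1/n$ without knowing $h$. The same estimator has the exact minimax order $n^{3/(2p+1)}$ under a bounded $p$th moment, $p>1$, where the previous upper and lower bounds differed by a factor $\log^{24}n$.

## 1 Introduction

### 1.1 Problem Setup

This paper concerns the estimation of many rates when each is observed through a single count. Examples include claims per policyholder, occurrences per word and reads per gene. Robbins (1951, 1956) showed that pooling such problems lets a learner approach the performance of an oracle that knows the distribution of the rates. In many applications the rates span several orders of magnitude, so it matters how the cost of learning depends on their range.

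Formally, let $n\ge3$, and let $Y_i\sim\mathrm{Poi}(\theta_i)$ be independent given $\theta^n=(\theta_1,\dots,\theta_n)$. Write $p_\theta(y)=e^{-\theta}\theta^y/y!$. A prior $G$ has marginal $f_G=\int p_\theta\,dG$ and Bayes rule
$$t_G(y)=(y+1)f_G(y+1)/f_G(y).$$
We denote the mean squared error of this rule by $\mathrm{mmse}(G)$.

In the *empirical Bayes* setting, the $\theta_i$ are i.i.d. from an unknown $G$. In the *compound* setting, they are deterministic, with empirical distribution $G_n$. The total regrets of an estimator $\hat\theta$ in the two settings are
$$\mathrm{Reg}(\hat\theta;G)=\mathbb E_G\|\hat\theta-\theta^n\|^2-n\,\mathrm{mmse}(G),\qquad \mathrm{Reg}(\hat\theta;\theta^n)=\mathbb E_{\theta^n}\|\hat\theta-\theta^n\|^2-n\,\mathrm{mmse}(G_n).$$
Since mmse is concave in the prior,
$$\mathrm{Reg}(\hat\theta;G)\le \mathbb E_{\theta^n\sim G^{\otimes n}}\mathrm{Reg}(\hat\theta;\theta^n).\tag{1}$$

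Let $R^{\rm eb}(n,h)$ be the minimax regret over priors on $[0,h]$, and let $R^{\rm cd}(n,h)$ be the minimax regret over $\theta^n\in[0,h]^n$. By (1), $R^{\rm eb}\le R^{\rm cd}$. Polyanskiy and Wu (2021, Theorem 2) proved that $R^{\rm eb}(n,h)$ has order $(\log n/\log\log n)^2$, with constants depending on $h$. In the fifth remark after that theorem, they pose the open problem of determining the regret up to constants uniformly in $h$.

### 1.2 An Overview of Our Results

We show in Theorem 3 that both minimax regrets are within absolute constant factors of
$$r(n,h)=\begin{cases} nh^2, & 0<h\le 1/n,\\[2pt] h\left(\dfrac{\log n}{\log(e h^{-1}\log n)}\right)^{2}, & 1/n< h\le\log n,\\[8pt] h^{3/2}\log^{3/2}(en/\sqrt h), & \log n<h\le n^2,\\[2pt] nh, & h>n^2.\end{cases}$$

Our first contribution is the lower bound, Theorem 1. It also covers priors that put only a small mass away from zero, and so it applies to classes defined by tail conditions.

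Our second contribution is an estimator whose regret is bounded in terms of the tail counts of the actual vector $\theta^n$ (Theorem 2). It uses Robbins's rule at small counts. At large counts it fits the histogram locally by a polynomial times a Poisson mass function, with the degree and weights chosen from a pilot sample. Besides $r(n,h)$, this gives exact rates for moment classes and for subexponential classes of any scale $s\ge1$.

### 1.3 Literature Review

For fixed $h$, the optimal empirical Bayes rate is attained by Robbins's estimator (Brown et al., 2013; Polyanskiy and Wu, 2021), by minimum-distance methods (Jana et al., 2025) and by empirical risk minimization (Jana et al., 2023). Kang et al. (2026) note that much less is known about compound upper bounds. A recent preprint (arXiv:2612.48985, Appendix C) proves the fixed-$h$ compound bound for Robbins's estimator.

The closest work on large means is Shen and Wu (2026). Under a bounded $p$th moment, they place the minimax regret between $n^{3/(2p+1)}\log^{-11}n$ and $n^{3/(2p+1)}\log^{13}n$. Liang and Han (2026, Section 1.2) list these as the best known bounds.

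Several of our ingredients come from earlier work:

- The lower bound follows the program of Polyanskiy and Wu (2021), which perturbs a Gamma prior by Laguerre functions, linearizes the Bayes rule and truncates. We make it uniform in the parameters and repeat it along a quadratic grid of the kind used by Shen and Wu (2026).
- Flooring the denominator of an estimated Bayes rule follows Zhang (1997) and Jiang and Zhang (2009).
- Correcting a parametric density by a local factor follows Hjort and Glad (1995).
- Chen and Wu (2026) use polynomial approximation and weighted Bernstein inequalities to bound Gaussian regret by Hellinger distance. We do not pass through Hellinger distance. As a result, we need a Bernstein inequality only for individual orthonormal polynomials, where it holds with no logarithmic loss.

## 2 Hardness Result

We begin with the lower bounds. Define
$$\Phi(u)=\log^{3/2}(e+u)-1,\qquad u\ge0.$$
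This function is increasing and concave. It satisfies $\Phi(u)\le u$ and $\Phi(u)\asymp\min\{u,\log^{3/2}(e+u)\}$. In particular,
$$r(n,h)\asymp h^{3/2}\Phi(n/\sqrt h)\qquad\text{for }h\ge\log n.\tag{2}$$

**Theorem 1.** *There are absolute constants $c,\nu_0>0$ with the following properties.*

*(a) For all $n\ge3$ and $h>0$, $R^{\rm eb}(n,h)\ge c\,r(n,h)$.*

*(b) Let $\nu_0\le\nu\le n$ and $h\ge\log\nu$. For every estimator $\hat\theta$, there is a prior $G$ on $[0,h]$ with $G((0,h])\le\nu/n$ and*
$$\mathrm{Reg}(\hat\theta;G)\ge c\,h^{3/2}\Phi(\nu/\sqrt h).$$

The construction for large $h$ can be summarized as follows. Let $L$ be of order $\log(e+\nu/\sqrt h)$. The interval $[h/4,h]$ contains about $\sqrt{h/L}$ blocks that a single count can tell apart. Each block carries about $L$ unknown coefficients, and the $k$th costs regret $hk$. The total is of order $(hL)^{3/2}$.

## 3 Approach via Local Polynomial Fitting

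### 3.1 Algorithm and Regret Guarantees

Write $\Delta u(y)=u(y+1)-u(y)$. The Bayes rule equals $(y+1)\{1+\Delta f_G(y)/f_G(y)\}$, so the task is to estimate a mass function together with its first difference. Algorithm 1 does this on blocks whose width depends on the amount of nearby data. It involves one absolute integer constant $A\ge2000$, which is fixed in Appendix A.3.

> **Algorithm 1.** Assign each index independently and uniformly to one of three folds. For each of the three cyclic labelings of the folds as *pilot*, *main* and *test*, construct the rule $\hat t$ below, and set $\hat\theta_i=\hat t(Y_i)$ on the test fold.
>
> Let $N_0(z)$ and $N_1(z)$ be the numbers of pilot and main observations equal to $z$. Given $y$, put $j=\lfloor\sqrt y\rfloor$.
>
> 1. If $j<j_n:=\lceil 2A\sqrt{\log n}\rceil$, return $\hat t(y)=(y+1)N_1(y+1)/\{N_1(y)+1\}$.
> 2. Otherwise compute $\hat M_j=\sum_zN_0(z)e^{-(\sqrt z-j)^2/8}$. Let $L=\hat L_j$ be the smallest element of $\{1,4,16,\dots\}$ with $e^L\ge\hat M_j$, and put $q=\lfloor j/\sqrt L\rfloor$.
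> 3. Define the integer intervals $Q=[q^2L,(q+1)^2L)$ and $W=[(q-1)^2L,(q+2)^2L)$. Put $\tau=L/q$ and $\omega=p_{q^2L}$. For $z\in W$, put
> $$\hat\rho(z)=\tau+\frac1q\sum_{z'\in W}e^{-A|z-z'|/q}N_0(z').$$
> 4. Let $\hat F$ minimize $\sum_{z\in W}\{N_1(z)-\hat F(z)\}^2/\hat\rho(z)$ among functions $\omega P$, where $P$ is a polynomial of degree at most $AL$.
> 5. Let $\hat g$ be $\Delta\hat F/(\hat F\vee\tau)$ clipped to $[-A/q,A/q]$. Return $\hat t(y)=\hat t_{L,q}(y):=(y+1)\{1+\hat g(y)\}$.

In Step 2 we always have $L\le4\log n$, and hence $q\ge A$. Also $y\in Q$. Steps 3–5 define a rule $\hat t_{L,q}$ on $Q$ for every fixed power of four $L$ and integer $q\ge A$.

**Theorem 2.** *There is an absolute constant $C$ such that Algorithm 1 satisfies the following for all $n\ge3$.*

*(a) For every $\theta^n\in[0,\infty)^n$, with $T(x)=\#\{i:\theta_i\ge x\}$,*
$$\mathrm{Reg}(\hat\theta;\theta^n)\le C\log^3n+C\int_{\log n}^\infty\sqrt x\;\Phi\big(T(x)/\sqrt x\big)\,dx.$$

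*(b) If $\theta^n\in[0,h]^n$ and $1/n\le h\le\log n$, then $\mathrm{Reg}(\hat\theta;\theta^n)\le C\,r(n,h)$.*

By (1) and Jensen's inequality, the bound in (a) also holds for $\mathrm{Reg}(\hat\theta;G)$, with $T(x)=nG([x,\infty))$.

### 3.2 A Bernstein Inequality for Orthonormal Polynomials

A Poisson mixture can vary by a factor of order $e^{L}$ within one window, and its logarithm can have sharp corners. For weights with such corners, a Bernstein inequality valid for all polynomials can lose a logarithm of the degree. This happens already for $e^{-|x|}$ (Nevai and Totik, 1986). The variance of a least squares fit, however, is a sum over an orthonormal basis. It is therefore enough to control the orthonormal polynomials themselves.

**Lemma 1.** *Let $w$ be a positive weight on $W=\{a,\dots,b\}$ with $|\Delta\log w|\le\ell\le2$. For $k<|W|$, let $\pi_k$ be the orthonormal polynomial of degree $k$ for $w$. Then*
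$$\sum_{y=a}^{b-1}(y-a+1)(b-y)\,w(y)\{\Delta\pi_k(y)\}^2\le2k(k+1)+\tfrac12|W|^2\ell^2.$$

The lemma gives a sharp risk bound on one block. To state it, fix $\theta^n\neq0$ and write
$$p_i=p_{\theta_i},\qquad F=\tfrac13\sum_ip_i=\mathbb EN_0=\mathbb EN_1,\qquad t=t_{G_n},\qquad H(y)=\sum_ie^{-(\sqrt{\theta_i}-\sqrt y)^2/2}.$$

**Proposition 1.** *Fix a power of four $L$ and an integer $q\ge A$. If $H\le e^{7L}$ on $W$, then*
$$\mathbb E\sum_{y\in Q}F(y)\{\hat t_{L,q}(y)-t(y)\}^2\le Cq^2L^3$$
*for an absolute constant $C$.*

The floor $\tau$ is high enough that $\hat\rho$ estimates $F+\tau$ within a constant factor across the whole window. Monotonicity of the Bayes rule keeps the resulting bias within the stated bound.

## 4 Minimax Rates

Theorems 1 and 2 together answer the question in Section 1.1.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $h>0$,*
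$$c\,r(n,h)\le R^{\rm eb}(n,h)\le R^{\rm cd}(n,h)\le C\,r(n,h).$$
*Algorithm 1 attains the upper bound simultaneously for all $h\ge1/n$.*

They also give exact rates for two standard classes of unbounded priors. Algorithm 1 attains both rates without knowing the class.

**Example 1 (Moment classes).** Fix $p>1$. For all sufficiently large $n$, the minimax regret over priors with $\int\theta^p\,dG\le1$ has order
$$n^{3/(2p+1)},$$
with constants depending only on $p$. The same holds for the compound regret over $\{\theta^n:n^{-1}\sum_i\theta_i^p\le1\}$. Thus neither logarithmic factor in the bounds of Shen and Wu (2026) is needed.

**Example 2 (Subexponential classes).** Let $s\ge1$, and let $n$ exceed an absolute constant. The minimax regret over priors with $G([x,\infty))\le2e^{-x/s}$ for all $x>0$ is within absolute constant factors of
$$\min\{ns,\ s^{3/2}\log^3(e+n/\sqrt s)\}.$$
For fixed $s$, this recovers the rate $\log^3n$ of Polyanskiy and Wu (2021).

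## 5 Conclusion

We have determined the minimax regret for Poisson means in $[0,h]$, uniformly in $n$ and $h$. Random and deterministic means have the same rate at every scale. A single plug-in estimator, which never estimates the prior, attains this rate for all $h\ge1/n$ and is also optimal under moment conditions.

The constants in Algorithm 1 are large, and we do not propose it for practical use in this form. It would be useful to know whether the nonparametric maximum likelihood estimator attains $r(n,h)$. We have also not determined the dependence on $s$ in Example 2 as $s\to0$.

---

# Appendix

**Overview.** Appendix A proves the results in the order in which they were stated. Appendix B contains the elementary estimates that these proofs use.

**Notation.** The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We write $\vee$ and $\wedge$ for maximum and minimum. Since $\Phi$ is concave with $\Phi(0)=0$, it is subadditive, and $x\mapsto\sqrt x\,\Phi(a/\sqrt x)$ is nondecreasing for each $a\ge0$.

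## A Proofs

### A.1 Proof of Theorem 1

**(i) One block.** We first prove the following claim, in which $m_0$ is a large absolute integer.

*Claim. Let $m\ge m_0$ be an integer and put $L=\log m$. Let $\alpha\ge100L$ and $\beta\ge1$, and suppose that $K=\lfloor10^{-4}L/\log(1+\beta)\rfloor\ge1$. Put*
$$\lambda=\alpha/\beta,\qquad\sigma=\sqrt\alpha/\beta,\qquad I=[\lambda-10\sigma\sqrt L,\ \lambda+10\sigma\sqrt L]\subset[0,2\lambda].$$
*There are priors $G'_u$ on $I$, indexed by $u\in\{\pm1\}^K$, with the following property. Consider any possibly randomized estimator of one mean from its own count and at most $2m$ other counts. Averaged over $u$, its risk exceeds $\mathrm{mmse}(G_u')$ by at least $c\lambda K^2/m$.*

Let $G_0$ be the Gamma law with shape $\alpha$ and rate $\beta$. Write $f_0$ for its marginal and $\mathbb E_0$ for expectation under it. Its Bayes rule is $t_0(y)=(y+\alpha)/(1+\beta)\ge\lambda/2$. Let $\ell_k$ be the orthonormal polynomials of $G_0$.

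*Orthogonality.* The self-adjoint operator $\ell\mapsto\mathbb E_0[\mathbb E_0(\ell(\theta)\mid Y)\mid\theta]$ maps $\theta^k$ to $(1+\beta)^{-k}\theta^k$ plus terms of lower degree. Hence the $\ell_k$ are its eigenfunctions (see also Diaconis et al., 2008), and
$$\mathbb E_0\big[\mathbb E_0(\ell_j\mid Y)\,\mathbb E_0(\ell_k\mid Y)\big]=(1+\beta)^{-k}\mathbf 1\{j=k\}.\tag{3}$$
The same reasoning for the symmetric operator $\theta\ell''+(\alpha-\beta\theta)\ell'$ gives $\mathbb E_0[\theta\ell_j'\ell_k']=\beta k\mathbf 1\{j=k\}$. So the $\ell_k'$ are orthogonal polynomials for $dG_1=\theta\,dG_0/\lambda$, with squared norms $\beta k/\lambda$. The law $G_1$ is Gamma with shape $\alpha+1$ and rate $\beta$, and its marginal is $f_0t_0/\lambda$.

Define $\mathcal C\ell(y)=\mathrm{Cov}_0(\theta,\ell(\theta)\mid Y=y)$. Integration by parts in the Gamma posterior gives
$$\mathcal C\ell_k=\frac{\mathbb E_0(\theta\ell_k'\mid Y)}{1+\beta}=\frac{t_0\,\mathbb E_{G_1}(\ell_k'\mid Y)}{1+\beta}.$$
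Consider the Hilbert norm
$$\|v\|_*^2=\sum_y\frac{\lambda f_0(y)}{2t_0(y)}v(y)^2\le\|v\|^2_{L^2(f_0)}.$$
By (3) applied to $G_1$, the functions $v_k=(1+\beta)^{k/2}\mathcal C\ell_k$ are orthogonal in this norm, and
$$\|v_k\|_*^2=\frac{\lambda k\beta}{2(1+\beta)}\ge\frac{\lambda k}4.\tag{4}$$

*Size of the polynomials.* Up to sign, $\ell_k$ is the Laguerre polynomial $L_k^{(\alpha-1)}(\beta\theta)$ divided by its norm. The squared norm is $\alpha(\alpha+1)\cdots(\alpha+k-1)/k!\ge(\alpha/k)^k$, and
$$\sum_kL_k^{(\alpha-1)}(x)\zeta^k=(1-\zeta)^{-\alpha}e^{-x\zeta/(1-\zeta)}$$
(Szegő, 1975, Section 5.1). For $|\zeta|\le1/2$, the right side has modulus at most $\exp(2\alpha|\zeta|^2+2|\zeta||x-\alpha|)$. Put $z=(\theta-\lambda)/\sigma$. Cauchy's estimate on the circle $|\zeta|^2=k/\alpha$ gives
$$|\ell_k(\theta)|\le\exp(2k+2\sqrt k\,|z|),\qquad1\le k\le K.$$
The Gamma moment generating function gives $\mathbb E_0e^{a|z|}\le2e^{a^2}$ for $0\le a\le\sqrt\alpha/2$. Taking $a=5\sqrt L$ shows that $G_0(I^c)\le2m^{-25}$. Since $K\le1.45\cdot10^{-4}L$, we also have $|\ell_k|\le m^{1/4}$ on $I$, and $\mathbb E_0\ell_k^8\le2e^{272k}\le2m$.

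*The priors.* With $\delta=1/(10\sqrt m)$, define
$$\psi_u=\delta\sum_{k=1}^Ku_k(1+\beta)^{k/2}\ell_k,\qquad\bar\psi_u=\psi_u\mathbf 1_I-\mathbb E_0[\psi_u\mathbf 1_I],\qquad dG_u=(1+\bar\psi_u)\,dG_0.$$
For large $m_0$, the preceding bounds give $\|\bar\psi_u\|_\infty\le m^{-1/5}$ and $\|\psi_u\|_{L^8(G_0)}\le1$. By Hölder's inequality,
$$\|\bar\psi_u-\psi_u\|_{L^4(G_0)}\le4m^{-3}.\tag{5}$$
The marginal and the Bayes rule of $G_u$ are
$$f_u=f_0\{1+\mathbb E_0(\bar\psi_u\mid Y)\}\ge f_0/2,\qquad t_u=t_0+\frac{\mathcal C\bar\psi_u}{1+\mathbb E_0(\bar\psi_u\mid Y)}.$$
Let $D^2=\|\mathcal C\psi_u\|_*^2=\delta^2\sum_k\|v_k\|_*^2$. By (4), $D^2\gtrsim\lambda K^2/m$. Since $\|\theta-t_0(Y)\|_{L^4}\lesssim\sigma\le\sqrt\lambda$, inequality (5) gives $\|\mathcal C(\bar\psi_u-\psi_u)\|_*\lesssim\sqrt\lambda\,m^{-3}$. Therefore
$$\|t_u-t_0-\mathcal C\psi_u\|_*\lesssim m^{-1/5}D.\tag{6}$$

*Assouad's argument.* If $u$ and $u'$ differ in one coordinate, then (3) and (5) give
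$$\chi^2(f_u\|f_{u'})\le2(2\delta+8m^{-3})^2\le10\delta^2.$$
By Pinsker's inequality, the laws of $2m$ counts under $u$ and $u'$ are within total variation $1/2$. Any guess of $u_k$ from these counts thus errs with average probability at least $1/4$.

View the estimator as a rule $\hat t$ learned from the other counts, and guess $u_k$ by the sign of $\langle\hat t-t_0,v_k\rangle_*$. Orthogonality shows that $\mathbb E\|\hat t-t_0-\mathcal C\psi_u\|_*^2\ge D^2/4$ on average over $u$. By (6), for large $m_0$ the average excess risk satisfies
$$\mathbb E\sum_yf_u(\hat t-t_u)^2\ge\tfrac12\mathbb E\|\hat t-t_u\|_*^2\ge D^2/20.$$

*Truncation.* Let $G_u'$ be the law of $\theta\sim G_u$ clipped to $I$. Under $G'_u$, we may restrict attention to estimators with values in $I$. The $2m+1$ pairs $(\theta_i,Y_i)$ in the two models can be coupled to agree except with probability $O(m^{-24})$.

An $I$-valued estimator has error at most $\sigma(10\sqrt L+|z|)$. By Cauchy–Schwarz, its risk under $G_u$ exceeds its risk under $G_u'$ by at most $O(\lambda Lm^{-12})$. Using the rule $t_u$ clipped to $I$ shows in the same way that $\mathrm{mmse}(G_u')\le\mathrm{mmse}(G_u)+O(\lambda Lm^{-12})$. Both errors are negligible compared with $D^2$, and the claim follows.

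**(ii) Many blocks.** Suppose the integers $m\ge m_0$ and $J\ge1$ satisfy
$$Jm\le\nu\le n,\qquad80J\sqrt L\le\sqrt h,\qquad L=\log m.\tag{7}$$
For $1\le j\le J$, apply the claim with $\beta=1$ and $\alpha=\lambda_j$, where $\sqrt{\lambda_j}=\sqrt h/2+30j\sqrt L$. Here $K\asymp L$. The resulting priors $G'_{j,u}$ are supported where $|\sqrt\theta-\sqrt{\lambda_j}|\le10\sqrt L$, and this set lies in $[0,h]$. Draw $u^1,\dots,u^J$ independently and uniformly, and put
$$G=\Big(1-\frac{Jm}n\Big)\delta_0+\frac mn\sum_jG'_{j,u^j}.$$

Fix a coordinate, and reveal to the estimator which component generated each observation. Suppose this coordinate comes from component $j$. By Markov's inequality, with probability at least $1/2$ at most $2m$ other observations do so too. Observations from the other components are independent of $u^j$. The claim applies on this event, and the excess risk is nonnegative off it. The average risk of the coordinate is therefore at least
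$$\frac mn\sum_j\Big\{\mathbb E\,\mathrm{mmse}(G'_{j,u^j})+\frac{c'hL^2}m\Big\}.\tag{8}$$

To bound $\mathrm{mmse}(G)$, consider the following rule. It applies the Bayes rule of $G'_{j,u^j}$ when $|\sqrt y-\sqrt{\lambda_j}|<15\sqrt L$, and it returns $y$ if there is no such $j$. This rule has zero loss at $\theta=0$. For $\theta$ from component $j$, it applies the correct Bayes rule unless $d=|\sqrt Y-\sqrt\theta|\ge5\sqrt L$. In that case the square root of its output is within $6d$ of $\sqrt\theta$, so its loss is $O(hd^2+d^4)$. By Lemma 2,
$$\mathrm{mmse}(G)\le\frac mn\sum_j\big\{\mathrm{mmse}(G'_{j,u^j})+O(hm^{-12})\big\}.$$
Subtracting this from (8) and summing over the coordinates shows that the average total regret is $\gtrsim JhL^2$.

**(iii) Proof of (b).** Put $x=\nu/\sqrt h$, and let $x_0$ be a large absolute constant.

If $x>x_0$, take $m=\lfloor x^{1/10000}\rfloor$ and $J=\lfloor\sqrt h/(80\sqrt L)\rfloor$. Since $L\le10^{-4}\log\nu\le10^{-4}h$, we have $J\ge1$. Also $Jm\le\sqrt h\,x=\nu$. So (7) holds, and
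$$JhL^2\asymp(hL)^{3/2}\asymp h^{3/2}\Phi(x).$$

If $x\le x_0$, take $m=m_0$ and the largest $J$ allowed by (7). For large $\nu_0$ we have $J\ge1$ and $J\gtrsim\nu$. Hence $JhL^2\gtrsim\nu h\ge h^{3/2}\Phi(x)$.

**(iv) Proof of (a).** Consider the point priors at $h$ and $h-\epsilon$, where $\epsilon=\frac12(h\wedge\sqrt{h/n})$. Both have zero Bayes risk. The laws of the $n$ counts have KL divergence at most $n\epsilon^2/h\le1/4$. Le Cam's two-point bound gives
$$R^{\rm eb}(n,h)\gtrsim n\epsilon^2\asymp nh^2\wedge h.\tag{9}$$
This proves (a) when $h\le1/n$, and also when $n$ is bounded by an absolute constant. For large $n$ and $h>\log n$, use (b) with $\nu=n$, together with (2).

For large $n$ and $1/n<h\le\log n$, put
$$\kappa=\frac{\log n}{\log(eh^{-1}\log n)},$$
so that $r(n,h)=h\kappa^2$. Take $m=n$, $\alpha=100L$ and $\beta=200L/h$ in the claim, so that $\lambda=h/2$. If $K\ge1$, then $K\asymp\kappa$, and summing over the coordinates gives regret $\gtrsim h\kappa^2$. If $K=0$, then $\kappa\lesssim1$, and (9) suffices. ∎

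### A.2 Proof of Lemma 1

Put $B(y)=(y-a+1)(b-y)$, and consider the Hahn difference operator
$$\mathcal HP(y)=B(y)\Delta P(y)-B(y-1)\Delta P(y-1).$$
It maps $y^k$ to $-k(k+1)y^k$ plus terms of lower degree. Hence $\sum_Ww\pi_k\mathcal H\pi_k=-k(k+1)$, whatever the weight $w$.

Let $E$ denote the sum in the lemma. Since $B(a-1)=B(b)=0$, summation by parts gives
$$k(k+1)=\sum_{y=a}^{b-1}B\,\Delta\pi_k\,\Delta(w\pi_k)=E+\sum_{y=a}^{b-1}B(y)\,\Delta\pi_k(y)\,\pi_k(y+1)\,\Delta w(y).$$
The last sum has absolute value at most
$$\frac E2+\frac12\sum_{y=a}^{b-1}B(y)\,w(y+1)\pi_k(y+1)^2\,\frac{\{\Delta w(y)\}^2}{w(y)w(y+1)}.$$
The final ratio is at most $4\sinh^2(\ell/2)\le2\ell^2$. Also $B\le|W|^2/4$ and $\sum_Ww\pi_k^2=1$. Rearranging proves the lemma. ∎

### A.3 Proof of Proposition 1

On $W$ we have $y\asymp q^2L$ and $y\ge L$. Also $|Q|\asymp|W|\asymp qL$. Define
$$\rho=F+\tau,\qquad g=\frac{\Delta F}F,\qquad g_\tau=\frac{\Delta F}{F\vee\tau},\qquad\|u\|_Q^2=\sum_{y\in Q}\frac{q^2\{\Delta u(y)\}^2+u(y)^2}{\rho(y)}.$$
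Then $t(y)=(y+1)\{1+g(y)\}$. We will repeatedly use the identity $\Delta p_i(y)=p_i(y)(\theta_i-y-1)/(y+1)$.

**(i) Regularity of $F$.** For $y\in W$, Cauchy–Schwarz and Lemma 3(b) give
$$(\Delta F)^2\lesssim F\,(yLF+\sqrt y)/y^2\lesssim(F\vee\tau)^2/q^2.$$
Thus $|\Delta F|\le C_0(F\vee\tau)/q$ for an absolute constant $C_0$. This step uses only $q\ge2$. We now fix $A=\max\{2000,\lceil4C_0\rceil\}$. Since $q\ge A$, on $W$ we have
$$|g_\tau|\le\frac A{4q},\qquad|\Delta\log\rho|\le\frac A{2q}.\tag{10}$$
Directly from the definitions, we also have
$$|\Delta\log\hat\rho|\le A/q,\qquad|\Delta\log\omega|\le4/q,\qquad\omega\lesssim1/q.\tag{11}$$

**(ii) Accuracy of the weights.** Put $\xi_+=\max_W\hat\rho/\rho$ and $\xi_-=\max_W\rho/\hat\rho$. We show that
$$\mathbb E[\xi_+\xi_-]\lesssim1.\tag{12}$$
Partition $W$ into at most $7L$ intervals $I$ with lengths in $[q,2q]$. Let $U_I=L+\sum_{z\in I}N_0(z)$ and $u_I=\mathbb EU_I$. By (10), $u_I\asymp q\rho(y)$ for $y\in I$. For every $y\in W$, (10) also gives
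$$u_I\lesssim q\rho(y)\,e^{A\,\mathrm{dist}(y,I)/(2q)}.$$
If $I(y)$ is the interval containing $y$, then
$$\frac{U_{I(y)}}q\lesssim\hat\rho(y)\le\frac1q\sum_IU_I\,e^{-A\,\mathrm{dist}(y,I)/q}.$$
Summing a geometric series gives $\xi_+\lesssim\max_IU_I/u_I$. The lower bound gives $\xi_-\lesssim\max_Iu_I/U_I$. By Lemma 4 and $u_I\ge L$,
$$\mathbb E\max_I\Big(\frac{U_I}{u_I}-1\Big)^2\le\sum_I\frac1{u_I}\le7,\qquad\mathbb E\max_I\Big(\frac{u_I}{U_I}\Big)^2\le4+\sum_I\frac{u_I^2}{L^2}e^{-u_I/8}\lesssim1.$$
Cauchy–Schwarz now gives (12).

**(iii) Polynomial approximation.** Given the pilot fold and its counts, the mean of $N_1$ is
$$F'=\tfrac12\sum_{i\notin\text{pilot}}p_i\le\tfrac32F.$$
We show that $F'=\omega P+\varepsilon$, where $P$ is a polynomial of degree at most $AL$ and
$$|\varepsilon|\lesssim1/q\ \text{ on }W,\qquad|\Delta\varepsilon|\lesssim1/q^2\ \text{ on }Q.\tag{13}$$

Put $y_0=q^2L$, and call $i$ *far* if $|\sqrt{\theta_i}-\sqrt{y_0}|>10\sqrt L$. Then $(\sqrt{\theta_i}-\sqrt y)^2\ge64L$ throughout $W$. Lemma 3(a) gives $\sum_{\rm far}p_i\lesssim y^{-1/2}$ and $\sum_{\rm far}|\Delta p_i|\lesssim1/y$. So the far terms can be placed in $\varepsilon$.

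Since $H(y_0)\le e^{7L}$, there are at most $e^{57L}$ other indices. For each of them,
$$p_i(y)=\omega(y)\,c_i\,e^{a_i(y-y_0)},\qquad c_i=\frac{p_i(y_0)}{\omega(y_0)}\le1,\qquad a_i=\log\frac{\theta_i}{y_0}.$$
Here $|a_i|\le40/q$, and $|a_i(y-y_0)|\le200L$ on $W$. Replace the exponential by its Taylor polynomial of degree $AL$. On $[-200L,200L]$, the remainder and its derivative are at most
$$e^{200L}(200e/A)^{AL}\le e^{-57L}$$
in absolute value. Summing over $i$, and using (11) and $|a_i|\le40/q$, proves (13).

**(iv) Error of the fit.** Let $\langle u,v\rangle=\sum_Wuv/\hat\rho$, and let $\pi_k$ be the orthonormal polynomials for $w=\omega^2/\hat\rho$. The functions $\phi_k=\omega\pi_k$, $0\le k\le AL$, are orthonormal for this inner product. Moreover $\hat F=\Pi N_1$, where $\Pi$ is the orthogonal projection onto their span.

By (11), Lemma 1 applies with $\ell=(A+8)/q$. The factor $(y-a+1)(b-y)$ in that lemma is at least $q^2L^2$ on $Q$. Hence $\sum_Qw(\Delta\pi_k)^2\lesssim1/q^2$. Since $\Delta\phi_k(y)=\omega(y+1)\Delta\pi_k(y)+\pi_k(y)\Delta\omega(y)$, we obtain
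$$\|\phi_k\|_Q^2\lesssim\xi_+,\qquad0\le k\le AL.\tag{14}$$

Now decompose
$$\hat F-F=\Pi(N_1-F')+\Pi\varepsilon-\varepsilon+(F'-F).$$

For the first term, condition on the pilot fold and its counts. The remaining indices contribute to $N_1$ independently, so for any coefficients $b_k$,
$$\mathrm{Var}\Big(\sum_kb_k\langle N_1,\phi_k\rangle\Big)\le\sum_W\frac{F'\,(\sum_kb_k\phi_k)^2}{\hat\rho^2}\le\tfrac32\xi_-\sum_kb_k^2.$$
The covariance matrix of the fitted coefficients thus has norm at most $\frac32\xi_-$. By (14), the conditional expectation of $\|\Pi(N_1-F')\|_Q^2$ is at most
$$\tfrac32\xi_-\sum_k\|\phi_k\|_Q^2\lesssim\xi_+\xi_-L.$$

For the next two terms, (13) and $\rho\ge L/q$ give $\|\varepsilon\|_Q^2\lesssim1$ and $\langle\varepsilon,\varepsilon\rangle\lesssim\xi_-$. By Cauchy–Schwarz and Bessel's inequality,
$$\|\Pi\varepsilon\|_Q^2\le\langle\varepsilon,\varepsilon\rangle\sum_k\|\phi_k\|_Q^2\lesssim\xi_+\xi_-L.$$

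Finally, $F'-F$ is a linear combination of the $p_i$ with independent, centered coefficients bounded by one. On $W$, Lemmas 2 and 3(b) give $\sum_ip_i^2\lesssim\rho/q$ and $\sum_i(\Delta p_i)^2\lesssim\rho/q^3$. So $\mathbb E\|F'-F\|_Q^2\lesssim|Q|/q\lesssim L$.

Combining these bounds with (12),
$$\mathbb E\|\hat F-F\|_Q^2\lesssim L.\tag{15}$$

**(v) Error of the ratio.** On $Q$ we have
$$(F\vee\tau)\,|\hat g-g_\tau|\le2|\Delta\hat F-\Delta F|+\frac{4A}q|\hat F-F|.$$
If $\hat F\vee\tau\ge(F\vee\tau)/2$, this follows by subtracting the two ratios, because $|g_\tau|\le A/q$ and clipping can only reduce the error. Otherwise $|\hat F-F|\ge(F\vee\tau)/2$, and it follows from $|\hat g-g_\tau|\le2A/q$. By (15),
$$\mathbb E\sum_QF(\hat g-g_\tau)^2\lesssim L/q^2.\tag{16}$$

**(vi) Bias of the floor.** Put $\Gamma=F\wedge2\tau$. Then $g\,\Delta\Gamma\ge0$ everywhere. If $F(y)\ge\tau$, then $g(y)=g_\tau(y)$. If $F(y)<\tau$, then (10) gives $F(y+1)\le2\tau$, so that $g\,\Delta\Gamma=Fg^2$ at $y$. In both cases,
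$$F(g-g_\tau)^2\le g\,\Delta\Gamma=\Delta(g\Gamma)(y)+\Gamma(y+1)\{g(y)-g(y+1)\}.$$

The sequence $y!\,F(y)$ is log-convex by Cauchy–Schwarz, so $t$ is nondecreasing. It follows that
$$g(y)-g(y+1)\le\frac{1+g(y+1)}{y+1}.$$
On $W$ we have $\Gamma|g|\le2\tau|g_\tau|\le A\tau/(2q)$, and hence $\Gamma(1+g)\le3\tau$. Summing over $Q$, the first term telescopes, and
$$\sum_QF(g-g_\tau)^2\le\frac{A\tau}q+\frac{3\tau|Q|}{q^2L}\lesssim\frac L{q^2}.\tag{17}$$
Combining (16) and (17), and multiplying by $(y+1)^2\lesssim q^4L^2$, proves the proposition. ∎

### A.4 Proof of Theorem 2

If $\theta^n=0$, the algorithm returns zero and has no regret. Assume otherwise, so that $F>0$. Write $\mathbb E_y$ for the posterior expectation under $G_n$ given the count $y$.

**(i) Reduction to estimating the oracle rule.** Condition on the folds and on the pilot and main counts. By symmetry among the three labelings,
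$$\mathrm{Reg}(\hat\theta;\theta^n)=3\,\mathbb E\sum_y\Big[(\hat t-t)^2\sum_{i\in\text{test}}p_i+2(\hat t-t)Z\Big],\qquad Z(y)=\sum_{i\in\text{test}}p_i(y)\{t(y)-\theta_i\}.$$
We have $\sum_ip_i(t-\theta_i)=0$, and the folds are assigned independently. Hence $\mathbb EZ^2=\frac29\sum_ip_i^2(t-\theta_i)^2$. Using $\sum_{\rm test}p_i\le3F$ and $2(\hat t-t)Z\le F(\hat t-t)^2+Z^2/F$, we get
$$\mathrm{Reg}(\hat\theta;\theta^n)\le\sum_y\big\{12F\,\mathbb E(\hat t-t)^2+2V\big\},\qquad V(y)=\max_ip_i(y)\cdot\mathbb E_y\{\theta-t(y)\}^2.\tag{18}$$

**(ii) Small counts.** Let $y<j_n^2$. Put $X=N_1(y)$ and $X'=N_1(y+1)$, with means $\mu=F(y)$ and $\mu'=F(y+1)$. Since $(y+1)\mu'=t\mu$,
$$\hat t-t=\frac{(y+1)(X'-\mu')+t(\mu-X-1)}{X+1}.$$
We have
$$\mathbb E\frac{(\mu-X-1)^2}{(X+1)^2}\lesssim\frac1{1+\mu},\qquad\mathbb E\frac{(X'-\mu')^2}{(X+1)^2}\lesssim\frac{\mu'}{(1+\mu)^2}.$$
The first bound follows from Cauchy–Schwarz and Lemma 4, and so does the second when $\mu'\ge1$. When $\mu'<1$, condition on the indicators that sum to $X$. Each is zero with probability at least $2/3$. So $X'$ is conditionally a sum of independent Bernoulli variables with mean at most $3\mu'/2$, and its conditional second moment is $O(\mu')$. This gives the second bound in that case too.

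Also $V\le(1\wedge3F)\,\mathbb E_y\theta^2$. The small counts therefore contribute to (18) at most a constant times
$$R_0=\sum_{y<j_n^2}\{1\wedge F(y)\}\,\mathbb E_y[(y+1)\theta+\theta^2].$$

**(iii) Large counts.** For $j\ge j_n$, let *cell $j$* be the set $\{y:\lfloor\sqrt y\rfloor=j\}$, and put $M_j=\mathbb E\hat M_j$. By Lemma 2, $|\sqrt{Y_i}-\sqrt{\theta_i}|\le1$ with probability at least $1/4$. Hence $M_j\ge\frac1{16}\sum_ie^{-(\sqrt{\theta_i}-j)^2/4}$, and so
$$H(y)\le16\,e^{(\sqrt y-j)^2/2}M_j\qquad\text{for all }y.\tag{19}$$

*The term $V$.* Let $y$ lie in cell $j$. Bound the posterior variance by $\mathbb E_y(\theta-y-1)^2$, and use $\max_ip_i\le y^{-1/2}\wedge3F$. Lemma 3(a) gives $V\lesssim jM_j$. Lemma 3(b) with $L=\log(e+M_j)$ gives $V\lesssim j\log(e+M_j)$. The sum of $V$ over the cell is therefore $O(j^2\Phi(M_j))$.

*Bad cells.* Call cell $j$ *good* if $M_j\ge1$ and $M_j/2\le\hat M_j\le2M_j$, and *bad* otherwise. Clipping ensures that $(\hat t-y-1)^2\lesssim y\hat L_j$. By Lemma 3(a) and (19), we always have
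$$\sum_{y\in\text{cell }j}F(\hat t-t)^2\lesssim\hat L_j\,j^2M_j.$$
Since $\hat L_j\le1+4\hat M_j$, we have $\mathbb E\hat L_j^2\lesssim(1+M_j)^2$. A cell with $M_j\ge1$ is bad with probability at most $2e^{-M_j/8}$. By Cauchy–Schwarz, the expected loss on the event that cell $j$ is bad is
$$\lesssim j^2(1\wedge M_j)\lesssim j^2\Phi(M_j).$$

Put $S_k=\sum_{2^k\le j<2^{k+1}}M_j$. By concavity, the terms considered so far contribute $O(8^k\Phi(S_k/2^k))$ over the range $2^k\le j<2^{k+1}$.

*Good cells.* If cell $j$ is good, its level $L=\hat L_j$ satisfies
$$\tfrac12e^{L/4}\le M_j\le2e^L.\tag{20}$$
Let $\mathcal B_k$ be the set of pairs $(L,q)$, with $q\ge A$, whose block $Q$ contains a cell $j\in[2^k,2^{k+1})$ satisfying (20). This set is deterministic. The loss on the good cells in this range is at most the sum, over $\mathcal B_k$, of the losses of $\hat t_{L,q}$ on $Q$.

For such a pair, $|\sqrt y-j|\le2\sqrt L$ on $W$. By (19), $H\le32e^{3L}\le e^{7L}$ on $W$. Proposition 1 then bounds the expected loss on $Q$ by $O(q^2L^3)=O(4^kL^2)$.

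Blocks of the same level are disjoint. So $\mathcal B_k$ contains at most $\min\{2^k/\sqrt L,\ 2S_ke^{-L/4}\}$ pairs of level $L$. With $u=S_k/2^k$, the good cells contribute
$$\lesssim8^k\sum_{L\in\{1,4,16,\dots\}}\min\{L^{3/2},\ uL^2e^{-L/4}\}\lesssim8^k\Phi(u).$$
For the last step, the sum is $O(u)$, and splitting it at $L=8\log(e+u)$ shows that it is also $O(\log^{3/2}(e+u))$.

**(iv) Summing over scales.** The sum $\sum_{2^k\le j<2^{k+1}}e^{-(\sqrt{Y_i}-j)^2/8}$ is always $O(1)$. It is $O(e^{-4^k/64})$ when $\sqrt{Y_i}\le2^{k-1}$. By Lemma 2,
$$S_k\lesssim T(4^{k-2})+ne^{-4^k/64}.$$
Only scales with $2^{k+1}>j_n$ occur, and these satisfy $4^k\ge A^2\log n$. Since $\Phi(u)\le u$, the second term contributes $O(1/n)$ in total. For the first term,
$$8^k\,\Phi\big(T(4^{k-2})/2^k\big)\lesssim\int_{4^{k-3}}^{4^{k-2}}\sqrt x\,\Phi\big(T(x)/\sqrt x\big)\,dx,$$
and $4^{k-3}\ge\log n$. We conclude that
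$$\mathrm{Reg}(\hat\theta;\theta^n)\lesssim R_0+\frac1n+\int_{\log n}^\infty\sqrt x\,\Phi\big(T(x)/\sqrt x\big)\,dx.\tag{21}$$

**(v) Bounding $R_0$.** If $y<j_n^2$ and $\theta_i>4j_n^2$, then $p_i(y)\le e^{-\theta_i/4}$. Each term of $R_0$ is therefore
$$\lesssim j_n^4+\sum_{i:\,\theta_i>4j_n^2}\theta_i^2e^{-\theta_i/4}\lesssim\log^2n.$$
Thus $R_0\lesssim\log^3n$, and (a) follows.

For (b), the integral in (21) vanishes, and $1/n\le h$. Put $u=h^{-1}\log n\ge1$ and $\kappa=\log n/\log(eu)$. Then $\kappa\ge1/3$ and $\kappa/h\ge\sqrt u/2$. For $y\ge20\kappa$ we have $y/(2eh)\ge\sqrt{eu}$, and hence
$$F(y)\le n(eh/y)^y\le2^{-y}.$$
Therefore
$$R_0\le\sum_y\{1\wedge F(y)\}\{(y+1)h+h^2\}\lesssim h\kappa^2+h^2\kappa\lesssim h\kappa^2\asymp r(n,h).\qquad∎$$

### A.5 Proof of Theorem 3

The first two inequalities are Theorem 1(a) and (1). For the upper bound, there are three cases.

- If $h\le1/n$, the zero estimator has regret at most $nh^2$.
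- If $1/n\le h\le\log n$, apply Theorem 2(b).
- If $h>\log n$, use $T(x)\le n\mathbf 1\{x\le h\}$. The integral in Theorem 2(a) is then at most $h^{3/2}\Phi(n/\sqrt h)$. This expression is nondecreasing in $h$ and has order $\log^3n$ at $h=\log n$, so it absorbs the other term. Now apply (2). ∎

### A.6 Proof of Example 1

Put $h=n^{2/(2p+1)}$. In both settings, Markov's inequality gives $T(x)\le nx^{-p}$. Substituting $x=hv$ in Theorem 2(a) bounds the regret by a constant times
$$\log^3n+h^{3/2}\int_0^\infty\sqrt v\,\Phi(v^{-p-1/2})\,dv.$$
The integral is finite for $p>1$.

For the lower bound, apply Theorem 1(b) with $\nu=\sqrt h/2$. Its priors have $p$th moment at most $h^p\nu/n=1/2$, and they force regret $\gtrsim h^{3/2}$.

For the compound setting, clip the estimator to $[0,h]$, which cannot increase its loss on $[0,h]^n$. A vector drawn from one of these priors has at most $2\nu$ nonzero entries, except with probability $e^{-\nu/3}$. It then satisfies the empirical moment constraint. By (1), the compound minimax regret is at least $ch^{3/2}-nh^2e^{-\nu/3}$, which is $\gtrsim h^{3/2}$ for large $n$. ∎

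### A.7 Proof of Example 2

Put $u=n/\sqrt s$ and $\Lambda=\log(e+u)$. The integral in Theorem 2(a) is at most
$$s^{3/2}\int_0^\infty\sqrt v\,\Phi(2ue^{-v}/\sqrt v)\,dv.$$
The integrand is at most $2ue^{-v}$. On $[0,\Lambda]$ it is also at most $\sqrt\Lambda\,\Phi(2u)$. So the display is $O(s^{3/2}(u\wedge\Lambda^3))$, which is the claimed rate. The term $\log^3n$ is absorbed, because $\log n\le2\sqrt s\,\Lambda$ and $\log^3n\lesssim ns$.

For the lower bound, take $h=\frac s2\log\{e(u\vee1)\}$ and $\nu=ne^{-h/s}$. Then $\nu\ge\sqrt{n/e}$ and $h\ge\log\nu$. Every prior in Theorem 1(b) satisfies $G([x,\infty))\le e^{-x/s}$ for $x>0$, so it belongs to the class.

If $u\le1$, then $\nu/\sqrt h\asymp u$, and the theorem gives regret $\gtrsim ns$. If $u>1$, then $\nu/\sqrt h\gtrsim u^{1/4}$ and $h\asymp s\Lambda$, and it gives regret $\gtrsim s^{3/2}\Lambda^3$. ∎

## B Supporting Lemmas

The first lemma records two standard Poisson bounds.

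**Lemma 2.** *For $\theta\ge0$, integers $y\ge0$, $x\ge0$ and $Y\sim\mathrm{Poi}(\theta)$,*
$$p_\theta(y)\le(y+1)^{-1/2}e^{-(\sqrt\theta-\sqrt y)^2},\qquad\mathbb P(|\sqrt Y-\sqrt\theta|\ge x)\le2e^{-x^2}.$$

*Proof.* The case $\theta=0$ is immediate. Otherwise, the inequality $\log v\ge1-1/v$ at $v=\sqrt{y/\theta}$ gives
$$y\log(y/\theta)-y+\theta\ge(\sqrt y-\sqrt\theta)^2.$$
The left side is the exponent in the Chernoff bound for either tail, and it equals $\log\{p_y(y)/p_\theta(y)\}$. Stirling's formula gives $p_y(y)\le(y+1)^{-1/2}$. ∎

The next lemma controls the contribution of means far from a given count.

**Lemma 3.** *Let $y\ge1$ and $d_i=\sqrt{\theta_i}-\sqrt y$.*

*(a) For $x\ge0$,*
$$\sum_{i:\,d_i^2\ge x}p_i(y)\{y+(\theta_i-y-1)^2\}\lesssim\sqrt y\,H(y)\,e^{-x/4}.$$

*(b) If $1\le L\le y$ and $H(y)\le e^{7L}$, then*
$$\sum_ip_i(y)(\theta_i-y-1)^2\lesssim yLF(y)+\sqrt y.$$

*The implied constants do not involve $A$.*

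*Proof.* Since $\theta_i-y=d_i^2+2d_i\sqrt y$, we have
$$y+(\theta_i-y-1)^2\lesssim y(1+d_i^2)+d_i^4\lesssim ye^{d_i^2/4}.$$
Lemma 2 now gives (a). For (b), apply (a) with $x=28L$. The remaining indices satisfy $(\theta_i-y-1)^2\lesssim yL$. ∎

The last lemma collects standard moment and Chernoff bounds.

**Lemma 4.** *Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then $\mathrm{Var}X\le\mu$ and $\mathbb E(X-\mu)^4\le\mu+3\mu^2$. For $x>0$ and $\bar\mu\ge\mu$,*
$$\mathbb P(X\le\mu-x)\le e^{-x^2/(2\mu)},\qquad\mathbb P(X\ge2\bar\mu)\le e^{-\bar\mu/3}.$$
*In particular, taking $x=\mu/2$ gives $\mathbb E(X+1)^{-4}\lesssim(1+\mu)^{-4}$.*
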